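# A Change-of-Measure Proof of Consistency for the Predictives of Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) is trained to imitate a Bayesian predictive in which the query features count as evidence about the task. Kobialka, Hülskamp, Nagler and Rügamer (2026) proved that, when the posterior concentrates, this predictive has the same limit as the one that ignores that evidence. Their proof derives a stability inequality for conditional distributions and combines it with a separate convexity argument for each predictive. We replace these steps by one change of measure. Each distance of interest is the mean of a random variable in $[-1,1]$ that has mean zero under the Bayesian model. This gives their result under the same assumptions and with the same constant. It also halves their bound on the gap between the two predictives, and we show that all the resulting constants are optimal.

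## 1 Introduction

Prior-data fitted networks (PFNs; Müller et al., 2022) learn to predict from synthetic datasets, each generated by a task $p$ drawn from a prior $\Pi$. Given a labeled context $D_n$ and a query feature $x$, the network returns a distribution for the label. Its ideal output is a posterior predictive distribution (Nagler, 2023).

**Two predictives.** Kobialka et al. (2026) compare the *query-updated predictive* $\pi$ with the *context-updated predictive* $\bar\pi$:

$$
\pi(y\mid x,D_n)=\int p(y\mid x)\,d\Pi(p\mid D_n,x),
\qquad
\bar\pi(y\mid x,D_n)=\int p(y\mid x)\,d\Pi(p\mid D_n).
\tag{1}
$$

Pretraining aims at $\pi$. The two agree for *separable* priors, which make the feature law independent of the conditional label law, but they can differ otherwise.

We treat the main convergence theorem of that paper, its Proposition 2. Suppose that the posterior concentrates at a joint law $p^*$, and let $\delta_n$ be the posterior mean of the total variation distance to $p^*$. The theorem says that $\delta_n\to0$ and that both predictives are within $2\delta_n$ of $p^*_{Y\mid X}$ in integrated total variation. Their distance from each other is then at most $4\delta_n$.

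The original proof handles the predictives separately, because $\pi$ averages over tasks before conditioning on $x$, whereas $\bar\pi$ averages afterward. This raises the question: *Can one argument cover both?* It can, if the task is kept as a random variable and is not averaged out.

**Our contributions.**

- We reprove the theorem at full strength, with a single inequality that bounds all three distances among $\pi$, $\bar\pi$ and $p^*_{Y\mid X}$. The proof uses no result of Kobialka et al.
- The same inequality lowers the bound on the gap between $\pi$ and $\bar\pi$ from $4\delta_n$ to $2\delta_n$. It also shows that concentration of the feature law alone closes this gap.
- We show that the constant $2$ is optimal for each of the three distances.

## 2 Distances between the predictives

**Model and notation.** A task is a density $p(y,x)=p_X(x)\,p(y\mid x)$ with respect to $\sigma$-finite measures $dy$ and $dx$ on $\mathcal Y$ and $\mathcal X$. This includes classification and regression. As usual, the densities are jointly measurable in the task and their arguments. Given $p\sim\Pi$, the context rows and the query row $(Y,X)$ are iid from $p$.

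Write $\Pi_n=\Pi(\cdot\mid D_n)$. By Bayes' rule,

$$
d\Pi(p\mid D_n,x)\propto p_X(x)\,d\Pi_n(p).
\tag{2}
$$

Where a conditional density is undefined because its normalizer vanishes, any measurable choice of density may be used. We drop $D_n$ from the notation for $\pi$ and $\bar\pi$.

The total variation and Hellinger distances are $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$ and $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Cauchy–Schwarz gives $\mathrm{TV}\le H$. For a joint density $p^*$, put $q^*=p^*_{Y\mid X}$. We compare conditional densities $q$ and $q'$ by

$$
\rho(q,q')=\int \mathrm{TV}\bigl(q(\cdot\mid x),q'(\cdot\mid x)\bigr)\,p^*_X(x)\,dx .
$$

### 2.1 Consistency

The following statement is Proposition 2 of Kobialka et al. (2026), with the third bound in (3) added (proof in Appendix A.1).

**Proposition 1.** *Let the context rows be iid from a density $p_0$. Assume that, for some joint density $p^*$ and every $\epsilon>0$,*

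$$
\Pi_n\{p:H(p,p^*)>\epsilon\}\to0\qquad\text{almost surely under }p_0 .
$$

*Then $\delta_n=\int\mathrm{TV}(p,p^*)\,d\Pi_n(p)$ tends to zero almost surely, and for every $n$,*

$$
\rho(\pi,q^*)\le2\delta_n,\qquad
\rho(\bar\pi,q^*)\le2\delta_n,\qquad
\rho(\pi,\bar\pi)\le2\delta_n .
\tag{3}
$$

The prior need not be separable, and $p^*$ need not equal $p_0$.

The proof compares two experiments. Both draw a task $p$ from the posterior. The first then draws a row from $p$, and the second draws it from $p^*$. Their total variation distance is exactly $\delta_n$.

For an event concerning the row, consider its indicator, its probability according to $p(\cdot\mid X)$, and its probability according to $\pi(\cdot\mid X)$. In the first experiment, these three variables have the same mean. In the second, their means are the probabilities assigned to the event by $q^*$, $\bar\pi$ and $\pi$, averaged over $p^*_X$. These averages can therefore differ by at most $2\delta_n$.

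### 2.2 Sharpness

The constants in (3) cannot be improved, even for a well-specified prior and large contexts (proof in Appendix A.2).

**Proposition 2.** *Fix $c<2$ and one of the three distances in (3). There is a prior on two tasks, with a binary feature and a binary label, that satisfies the assumption of Proposition 1 with $p^*=p_0$, and for which that distance almost surely exceeds $c\,\delta_n$ for all large $n$.*

### 2.3 What has become simpler?

Kobialka et al. obtain their bounds in four steps.

1. They bound the integrated distance between two conditionals by twice the distance between the joint laws. This uses a hybrid density, the triangle inequality, and the contraction of total variation under marginalization.
2. They write $\pi$ as the conditional of the posterior mean density, apply step 1, and then use convexity.
3. For $\bar\pi$, they use convexity first, exchange integrals, and apply step 1 to each task.
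4. They add the two bounds to control the gap.

The proof in Appendix A.1 has no auxiliary lemma, no convexity step and no separate estimate for each predictive. It computes means exactly and then makes one estimate, $\int f\,d(Q^*-Q)\le2\,\mathrm{TV}(Q,Q^*)$ for $|f|\le1$. Since it treats all three pairs alike, it avoids the factor of two lost in step 4. The short verification that $\delta_n\to0$ is the same in both proofs.

## 3 Consequences of the argument

Both statements in this section are proved in Appendix A.3.

**Predictive gap.** The variables that represent $\pi$ and $\bar\pi$ in the proof do not involve the query label. Their comparison therefore depends only on feature laws.

**Corollary 1.** *For every context and every feature density $r$, without any concentration assumption,*

$$
\int\mathrm{TV}\bigl(\pi(\cdot\mid x),\bar\pi(\cdot\mid x)\bigr)\,r(x)\,dx
\le 2\int\mathrm{TV}(p_X,r)\,d\Pi_n(p).
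$$

The gap thus closes once the posterior has settled on a feature law, even if it remains uncertain about the labeling mechanism.

**Queries from the true distribution.** The distance $\rho$ averages over $p^*_X$, while actual queries follow $p_{0,X}$. Kobialka et al. remark that absolute continuity transfers the convergence. We include a proof for completeness.

**Corollary 2.** *In Proposition 1, suppose also that $p_{0,X}\ll p^*_X$. Then all three distances tend to zero almost surely when $p_{0,X}$ replaces $p^*_X$ in the definition of $\rho$.*

## 4 Discussion

The quantity $\delta_n$ is defined as an average of distances, but it is also a single distance between two laws of a task and a row. Read in this way, the consistency theorem follows from the tower property, with optimal constants.

**Limitations.** The original proof is already elementary, so the gain is one short argument in place of several. Posterior concentration remains a hypothesis, as in the original statement. The bounds concern exact predictives averaged over queries, and do not cover a fixed query or the error of a trained network. We do not revisit the results of Kobialka et al. on which priors are separable or on the quality of $q^*$ under misspecification.

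### AI use statement

An AI system wrote this paper and its proofs. The proofs have not been formally verified.

## A Proofs

### A.1 Proof of Proposition 1

Fix the context. Draw $p\sim\Pi_n$, and then draw $(Y,X)$ either from $p$ or from $p^*$. Call the resulting laws of $(p,Y,X)$ respectively $Q$ and $Q^*$. Their densities with respect to $d\Pi_n(p)\,dy\,dx$ are $p(y,x)$ and $p^*(y,x)$, so $\mathrm{TV}(Q,Q^*)=\delta_n$.

For a measurable set $A\subseteq\mathcal Y\times\mathcal X$ and a conditional density $q$, write $q(A\mid x)=\int\mathbf 1_A(y,x)\,q(y\mid x)\,dy$. Define three random variables with values in $[0,1]$:

$$
F_{q^*}=\mathbf 1_A(Y,X),\qquad
F_{\bar\pi}=p(A\mid X),\qquad
F_{\pi}=\pi(A\mid X).
$$

- Under $Q$, they have the same mean. Indeed, $F_{\bar\pi}=\mathbb E_Q[F_{q^*}\mid p,X]$ by construction, and $F_\pi=\mathbb E_Q[F_{\bar\pi}\mid X]$ by (1) and (2).
- Under $Q^*$, the row has law $p^*$ and is independent of $p\sim\Pi_n$. Hence $\mathbb E_{Q^*}[F_q\mid X]=q(A\mid X)$ for each $q\in\{q^*,\bar\pi,\pi\}$.

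Given $q,q'\in\{q^*,\bar\pi,\pi\}$, take $A=\{(y,x):q(y\mid x)>q'(y\mid x)\}$, so that $q(A\mid x)-q'(A\mid x)$ is their total variation distance at $x$. Since $|F_q-F_{q'}|\le1$,

$$
\rho(q,q')=\mathbb E_{Q^*}[F_q-F_{q'}]=\int(F_q-F_{q'})\,d(Q^*-Q)\le2\,\mathrm{TV}(Q,Q^*)=2\delta_n .
\tag{4}
$$

Finally, $\mathrm{TV}\le\min(H,1)$ gives $\delta_n\le1/k+\Pi_n\{p:H(p,p^*)>1/k\}$ for every integer $k\ge1$. Almost surely, the last term tends to zero for all $k$, and so $\delta_n\to0$. $\qquad\blacksquare$

### A.2 Proof of Proposition 2

Let $p_0=p^*$ be strictly positive on $\{0,1\}^2$, and suppose that $p'(y,x)=p^*(y,1-x)$ differs from $p^*$. Give each of these two tasks prior mass $1/2$, and put $w_n=\Pi_n\{p'\}>0$. By the strong law of large numbers,

$$
\frac1n\log\frac{w_n}{1-w_n}\to-D_{\mathrm{KL}}(p^*\,\Vert\,p')<0\qquad\text{almost surely}.
$$

Thus $w_n\to0$ almost surely, and the concentration assumption holds.

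Set $\tau=\mathrm{TV}(p',p^*)$ and $t=|q^*(1\mid0)-q^*(1\mid1)|$. Then $\delta_n=w_n\tau$, and the label laws of the two tasks are at distance $t$ for both values of $x$. Each predictive is a mixture of these label laws. The weight on $p'$ is $w_n$ for $\bar\pi$, and for $\pi$ it is

$$
v_n(x)=\frac{w_n\,p'_X(x)}{w_n\,p'_X(x)+(1-w_n)\,p^*_X(x)} .
$$

Since $v_n(x)/w_n\to p'_X(x)/p^*_X(x)$, we obtain, almost surely,

$$
\frac{\rho(\pi,q^*)}{\delta_n}\to\frac t\tau,\qquad
\frac{\rho(\bar\pi,q^*)}{\delta_n}=\frac t\tau,\qquad
\frac{\rho(\pi,\bar\pi)}{\delta_n}\to\frac t\tau\sum_x\bigl|p'_X(x)-p^*_X(x)\bigr| .
$$

Let $0<\eta<1/3$. For the first two distances, take

$$
p^*(0,0)=p^*(0,1)=\frac{1-3\eta}{2},\qquad p^*(1,0)=2\eta,\qquad p^*(1,1)=\eta .
$$

Then $\tau=\eta$ and $t/\tau=4/(1+\eta)-2/(1-\eta)$, which exceeds $c$ for small $\eta$.

For the third distance, take $p^*_X(1)=\eta$, $q^*(1\mid0)=\eta$ and $q^*(1\mid1)=1-\eta$. Then $t=1-2\eta$, the sum equals $2(1-2\eta)$, and $\tau\le1$. The limit is at least $2(1-2\eta)^2$, which also exceeds $c$ for small $\eta$. $\qquad\blacksquare$

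### A.3 Proofs of the corollaries

*Proof of Corollary 1.* The derivation of (4) does not use concentration, so it applies to any joint density $p^*$ with feature marginal $r$. The difference $F_\pi-F_{\bar\pi}$ is a function of $(p,X)$ alone. Integrating out $y$ in (4) gives

$$
\rho(\pi,\bar\pi)=\iint(F_\pi-F_{\bar\pi})\,\bigl(r(x)-p_X(x)\bigr)\,dx\,d\Pi_n(p)
\le2\int\mathrm{TV}(p_X,r)\,d\Pi_n(p).\qquad\blacksquare
$$

*Proof of Corollary 2.* Let $g_n(x)\in[0,1]$ be the total variation distance at $x$ for one of the three pairs. For $K>0$, (3) gives

$$
\int g_n\,p_{0,X}\,dx\le2K\delta_n+\int\bigl(p_{0,X}-Kp^*_X\bigr)_+\,dx .
$$

Let $n\to\infty$ and then $K\to\infty$. The last integral tends to zero by dominated convergence, because $p_{0,X}\ll p^*_X$. $\qquad\blacksquare$

## B Related work

**Consistency of PFN targets.** The theorem, the quantity $\delta_n$ and the argument for $\delta_n\to0$ are taken from Kobialka et al. (2026). Theirs is the only earlier proof of this statement that we know. Their experiments also include a "decoupled" control, in which a fresh posterior task labels the query so that the target becomes $\bar\pi$. Our law $Q^*$ uses the same independence between task and query, here as a proof device. Earlier, Nagler (2023, Theorem 3.1) treated the convergence of $\bar\pi$ for classification, under conditions that ensure posterior concentration.

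**Bayesian conditional density estimation.** Nogales (2022) proves consistency of the estimator called $\pi$ here, in Bayes risk and for prior-almost every task. He represents it as a conditional expectation on the joint space of parameter and data, as we do, and then applies theorems of Lévy and Doob. That approach gives no finite-sample bound and does not address a misspecified $p_0$. Passing from joint $L^1$ convergence to integrated conditional $L^1$ convergence is a familiar step; see, for example, Section S2.4 of arXiv:2503.09451. For posterior concentration and the convexity argument for posterior means, see Ghosal and van der Vaart (2017).

**Change of measure.** The tower property, the attainment of total variation on the set where one density exceeds the other, and the estimate in (4) are textbook facts. When $\Pi_n$ is a point mass, (3) reduces to the folklore factor-two inequality in step 1 of Section 2.3. What this paper adds is the choice of the three variables $F_q$, which lets a single use of that estimate prove all of (3), together with Corollary 1 and the sharpness examples.
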